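# A SHORT PROOF OF FIXED RATIO APPROXIMABILITY OF THE PRIZE-COLLECTING ASYMMETRIC TRAVELING SALESMAN PROBLEM WITH THE TRIANGLE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of a theorem of Rizhenko, Neznakhina, and Khachay on the Prize-Collecting Asymmetric Traveling Salesman Problem with the triangle inequality and without a prize quota. In this problem, one seeks a closed walk minimizing its length plus the penalties of the nodes it misses. The theorem turns an algorithm for the Asymmetric Traveling Salesman Problem with ratio $\alpha$ relative to the Held–Karp bound into an $(\alpha+1)$-approximation, which yields the ratio $23+\varepsilon$. The original proof rounds a fractional solution and depends on splitting-off in Eulerian digraphs. We use a different algorithm, which charges the nodes according to the Held–Karp dual and deletes a node once it has paid its penalty. Its ratio follows from linear programming duality, the shortcutting of one walk, and one summation. On $n$ nodes, it solves fewer than $n^2$ Held–Karp relaxations and calls the given algorithm at most once.

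**Keywords:** Prize-Collecting Traveling Salesman Problem, Triangle inequality, Held–Karp relaxation, Cost shares, Fixed approximation ratio.

## 1. Introduction

The Prize-Collecting Traveling Salesman Problem goes back to E. Balas [1]. It asks for two decisions at once: which cities to serve, and how to route a vehicle through them. Every road used has a cost, and every city left out incurs a penalty.

This paper concerns the asymmetric version (PCATSP), in which the cost of a road depends on its direction. Once the cities are selected, what remains is an instance of the Asymmetric Traveling Salesman Problem (ATSP). The question is how to make a provably good selection.

### 1.1. Related work

The problem contains the ATSP and is therefore NP-hard. Exact methods and heuristics are surveyed in [5]. We discuss only algorithms with proven ratios.

For symmetric metrics, D. Bienstock, M. Goemans, D. Simchi-Levi, and D. Williamson [3] obtained the ratio $5/2$ by *threshold rounding*: solve a linear relaxation and keep the nodes that it visits to a sufficient extent. V. H. Nguyen and T. T. T. Nguyen [14] adapted this method to digraphs, with a logarithmic ratio.

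The first fixed ratio for the ATSP is due to O. Svensson, J. Tarnawski, and L. Végh [17]. V. Traub and J. Vygen [19] lowered it to $22+\varepsilon$, and further improvements appear in [11, 20, 21]. All these ratios hold relative to the Held–Karp bound. K. Rizhenko, K. Neznakhina, and M. Khachay [16, Theorem 3] proved by threshold rounding that any such ratio $\alpha$ gives the ratio $\alpha+1$ for the PCATSP; see also [20, Chapter 17].

The hard step in threshold rounding arises because the fractional solution still passes through the discarded nodes. It must be rerouted around them without raising its cost or violating a cut constraint. This is the *parsimonious property* [7], a consequence of the splitting-off theorems of L. Lovász [13] and B. Jackson [12]. Its direct proof in [16, Lemma 1], by uncrossing tight cuts, is the main technical part of that paper.

Our ingredients come from other sources. Dividing a cost by means of a dual solution is an idea of G. Owen [15]. A. Toriello and N. Uhan [18] applied it to the asymmetric Held–Karp relaxation, using the parsimonious property. The recent preprint [10] uses their allocation for directed submodular orienteering and verifies it by summing the dual constraints along a tour, as we do. Thus Lemma 1 below is known, although we prove it in full. We have seen only an excerpt of [10], so the overlap may go beyond this lemma. Raising charges until a penalty is exhausted is a familiar device of the primal-dual and local ratio methods [2, 8].

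### 1.2. Our contribution

We prove the main result of [16] without the parsimonious property. Our analysis compares the selected nodes with an optimal *walk*, and rerouting a walk around discarded nodes takes only the triangle inequality. Splitting-off, uncrossing, and the prize-collecting relaxation are then unnecessary.

The hypothesis on the ATSP algorithm and the ratio $\alpha+1$ are those of [16, Theorem 3]. We also solve $O(n^2)$ linear programs, but we make at most one call to the ATSP algorithm in place of $O(n^2)$ calls. Our algorithm differs from theirs. We neither use nor reprove their intermediate Theorem 2, which compares the rounded walk with the prize-collecting relaxation.

Sections 2 and 3 fix the problem and the notation. Section 4 describes the algorithm, Section 5 contains the proofs, and Section 6 concludes.

## 2. Problem statement

An instance consists of a complete digraph $G=(V,A)$ on $n\ge2$ nodes, rational penalties $\pi_v\ge0$, and rational arc costs $c(u,v)\ge0$ such that

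$$c(u,w)\le c(u,v)+c(v,w)\quad\text{for all distinct } u,v,w\in V. \tag{2.1}$$

For a vector $f$ and a set $X$ of its indices, write $f(X)=\sum_{i\in X}f_i$. For a closed walk $W$, let $V(W)$ be its node set and $c(W)$ its length, with arcs counted with multiplicity. The task is to minimize

$$\operatorname{cost}(W)=c(W)+\pi(V\setminus V(W))$$

over all closed walks, including the empty one. We denote the minimum by $\mathrm{OPT}$. As in [16], there is no prize quota. This version is also called the Profitable Tour Problem [4].

In [16], a non-empty closed walk has at least two nodes. One may also admit the walk of length zero that stays at a single node. Our proof covers both conventions.

## 3. Preliminaries

Let $r\in U\subseteq V$ and $|U|\ge2$. In the induced subgraph $G\langle U\rangle$, let $\delta^-(S)$ and $\delta^+(S)$ be the sets of arcs entering and leaving $S$. The Held–Karp relaxation for $G\langle U\rangle$ is

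$$\begin{aligned}
h(U)=\min\ &\sum_a c_ax_a\\
\text{s.t.}\ \ &x(\delta^+(v))=x(\delta^-(v)) &&(v\in U),\\
&x(\delta^-(S))\ge1 &&(\varnothing\ne S\subseteq U\setminus\{r\}),\\
&x\ge0.
\end{aligned}\tag{3.1}$$

A circulation crosses each cut equally in both directions. Hence the cut constraints are equivalent to the usual ones, $x(\delta^+(S))+x(\delta^-(S))\ge2$ for $\varnothing\ne S\subsetneq U$, and $h(U)$ does not depend on $r$. By linear programming duality,

$$\begin{aligned}
h(U)=\max\ &\sum_S z_S\\
\text{s.t.}\ \ &p_u-p_v+\sum_{S:\,(u,v)\in\delta^-(S)}z_S\le c(u,v) &&(u,v\in U,\ u\ne v),\\
&z_S\ge0 &&(\varnothing\ne S\subseteq U\setminus\{r\}).
\end{aligned}\tag{3.2}$$

The constraints of (3.1) are separated by minimum cut computations. Therefore an optimal dual solution $(p,z)$ with polynomially many non-zero entries can be found in polynomial time [9, Section 6.5]. Let $\mathcal{TC}(\mathrm{LP})$ bound the time needed to solve the pair (3.1), (3.2) on at most $n$ nodes. Note that (3.1) is the relaxation used in [16], written for $G\langle U\rangle$ with all visit variables fixed to one.

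As in [16, (4.1)], we are given an algorithm $\mathcal A_0$ for the ATSP with the triangle inequality, whose tour is never longer than $\alpha$ times the Held–Karp bound. Necessarily $\alpha\ge1$. Let $\mathcal{TC}(\mathcal A_0)$ bound its running time on at most $n$ nodes. The following result serves only to supply a numerical value of $\alpha$.

**Theorem 1** (Traub and Vygen [19]). *For each fixed $\varepsilon>0$, there is a polynomial time algorithm that, for any ATSP instance with non-negative costs satisfying (2.1), returns a tour of length at most $22+\varepsilon$ times the Held–Karp bound.*

For $|U|\ge2$, let $W_U$ be the tour that $\mathcal A_0$ finds in $G\langle U\rangle$. We extend this notation to smaller sets:

(i) $W_\varnothing$ is the empty walk, and $h(\varnothing)=0$;

(ii) $W_{\{r\}}$ is a shortest closed walk through $r$, and $h(\{r\})$ is its length. This is the one-node walk if such walks are admitted. Otherwise, by (2.1), it is a cheapest round trip $r\to v\to r$.

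Since $W_U$ visits every node of $U$, we have

$$\operatorname{cost}(W_U)\le\alpha\,h(U)+\pi(V\setminus U)\qquad(U\subseteq V). \tag{3.3}$$

## 4. Approximation algorithm

By (3.3), it suffices to find a set $U$ for which both $h(U)$ and $\pi(V\setminus U)$ are at most $\mathrm{OPT}$.

For $r\in U$ and $|U|\ge2$, take an optimal solution $(p,z)$ of (3.2) and assign each amount $z_S$ to one arbitrarily chosen node of $S$. The total $\lambda_v$ assigned to a node $v\in V$ is its *share* for the pair $(U,r)$. Thus

$$\lambda\ge0,\qquad\lambda(V)=h(U),\qquad\lambda_v=0\ \text{ for } v\notin U\setminus\{r\}. \tag{4.1}$$

The subroutine $\mathcal B_r$ lets the nodes pay at rates equal to their shares. When the payment $q_w$ of a paying node $w$ reaches its penalty, that node is deleted and the shares are recomputed. Earlier payments are retained.

**Algorithm $\mathcal B_r$**

**Input:** a PCATSP instance and a root $r\in V$

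**Output:** a chain $V=U_0\supset U_1\supset\cdots$ of sets containing $r$

1. set $U_0=V$, $q=0\in\mathbb R^V$, and $i=0$
2. **while** $U_i\ne\{r\}$ and $h(U_i)>0$ **do**
3. &emsp;compute the shares $\lambda^i$ for $(U_i,r)$
4. &emsp;let $t_i=\min\{(\pi_v-q_v)/\lambda^i_v:\lambda^i_v>0\}$, attained at a node $w_i$
5. &emsp;replace $q$ by $q+t_i\lambda^i$, set $U_{i+1}=U_i\setminus\{w_i\}$, and increase $i$ by one
6. **end while**
7. output $U_0,\dots,U_i$

By (4.1), the node $w_i$ exists and lies in $U_i\setminus\{r\}$, so there are at most $n-1$ iterations. The choice of $t_i$ maintains the invariant

$$0\le q\le\pi,\qquad q_v=\pi_v\ \text{ for every deleted node } v. \tag{4.2}$$

In particular, all $t_i$ are non-negative. The main algorithm tries every root.

**Algorithm $\mathcal B$**

**Input:** a PCATSP instance

**Parameter:** the algorithm $\mathcal A_0$

**Output:** a closed walk

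1. run $\mathcal B_r$ for each $r\in V$
2. among $\varnothing$ and all the sets obtained, choose $U$ minimizing $\max\{h(U),\pi(V\setminus U)\}$
3. compute and output $W_U$

## 5. Theoretical guarantees

We first check that the shares of the nodes on a closed walk through the root add up to at most its length (cf. [10, 18]).

**Lemma 1.** *Let $\lambda$ be the shares for $(U,r)$. Then $\lambda(V(W))\le c(W)$ for every closed walk $W$ in $G$ through $r$.*

P r o o f. If $W$ meets $U$ only in $r$, the left side is zero. Otherwise, shortcut $W$ to a cycle $C$ with node set $V(W)\cap U$. By (2.1), $c(C)\le c(W)$. If $z_S$ was assigned to a node of $W$, then $C$ contains both that node of $S$ and the node $r\notin S$, so $C$ enters $S$. Now add the constraints (3.2) over the arcs of $C$. The terms $p_u-p_v$ cancel, and we obtain

$$\lambda(V(W))\le\sum_S z_S\,|C\cap\delta^-(S)|\le c(C)\le c(W).\qquad\square$$

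**Theorem 2.** *For every closed walk $W$ through $r$, some set $U_k$ produced by Algorithm $\mathcal B_r$ satisfies*

$$h(U_k)\le\operatorname{cost}(W)\quad\text{and}\quad\pi(V\setminus U_k)\le\operatorname{cost}(W).$$

P r o o f. Put $L=c(W)$ and $P=\pi(V\setminus V(W))$. On the last set of the chain, $h$ equals $0$ or $h(\{r\})$, and so is at most $L$. Hence there is a first index $k$ with $h(U_k)\le L+P$.

Let $q=\sum_{i<k}t_i\lambda^i$ be the payments at the moment when $U_k$ is reached, and let $T=\sum_{i<k}t_i$. The nodes on $W$ have paid at most $TL$ in total, by Lemma 1. The other nodes have paid at most $P$, by (4.2). Together with (4.1), this gives

$$\sum_{i<k}t_i\,h(U_i)=q(V)\le TL+P. \tag{5.1}$$

Recall that $h(U_i)>L+P$ for $i<k$. If $T>1$, the left side of (5.1) would exceed $T(L+P)\ge TL+P$, which is impossible. So $T\le1$. Since the deleted nodes have paid their penalties in full,

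$$\pi(V\setminus U_k)\le q(V)\le L+P.\qquad\square$$

The main result follows.

**Theorem 3.** *Let $\mathcal A_0$ approximate the ATSP with the triangle inequality within $\alpha$ times the Held–Karp bound. Then, for every PCATSP instance of Section 2, Algorithm $\mathcal B$ returns a closed walk of cost at most $(\alpha+1)\,\mathrm{OPT}$ in time*

$$O\big(\mathcal{TC}(\mathcal A_0)+n^2\cdot\mathcal{TC}(\mathrm{LP})\big), \tag{5.2}$$

*counted in arithmetic operations. If $\mathcal A_0$ runs in polynomial time in the bit model, so does $\mathcal B$.*

P r o o f. Some candidate $U$ at Step 2 has $\max\{h(U),\pi(V\setminus U)\}\le\mathrm{OPT}$. Indeed, if the empty walk is optimal, take $U=\varnothing$. Otherwise, apply Theorem 2 to an optimal walk and any node $r$ on it. The chosen set satisfies the same bound, and (3.3) gives $\operatorname{cost}(W_U)\le(\alpha+1)\,\mathrm{OPT}$.

The algorithm solves at most $n(n-1)$ relaxations and calls $\mathcal A_0$ at most once. Apart from reading off the shares, it spends $O(n)$ further operations on each candidate set. This proves (5.2).

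It remains to bound the size of the numbers. Each $\lambda^i$ is computed from $c$, $U_i$, and $r$ alone, so its encoding length is polynomial. The steps $t_i$ solve the triangular system $\sum_{i\le j}t_i\lambda^i_{w_j}=\pi_{w_j}$, $j=0,1,\dots$, whose diagonal is positive. By Cramer's rule, the steps, and hence the payments, also have polynomial encoding length. $\square$

**Remark 1.** Under (2.1), Theorems 1 and 3 give a polynomial time $(23+\varepsilon)$-approximation for the PCATSP for each fixed $\varepsilon>0$, which is the ratio of [16]. The later algorithms [11, 20, 21] can be used as $\mathcal A_0$ in the same way.

**Remark 2.** Threshold rounding can be sharpened by choosing the threshold at random, an idea of M. Goemans (see [6]) that leads to the ratio $(1-e^{-1/\alpha})^{-1}<\alpha+1$. Our chains give this ratio too, if Step 2 of $\mathcal B$ minimizes the right side of (3.3) instead.

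To see this, let $m$ be that minimum. If the empty walk is optimal, then $m\le\mathrm{OPT}$. Otherwise, take $r$, $L$, and $P$ for an optimal walk. Run $\mathcal B_r$ in continuous time, so that the current set $U(s)$ equals $U_i$ for a period of length $t_i$ and finally stays at the last set. Put $Q(s)=\int_0^s h(U(\sigma))\,d\sigma$. As in the proof of Theorem 2,

$$\pi(V\setminus U(s))\le Q(s)\le sL+P.$$

These inequalities persist after the last deletion, because then $0\le h(U(s))\le L$. Hence $m\le\alpha Q'(s)+Q(s)$ for all but finitely many $s$. Multiplying by $e^{s/\alpha}/\alpha$ and integrating over $[0,1]$ gives $m\,(e^{1/\alpha}-1)\le e^{1/\alpha}Q(1)\le e^{1/\alpha}\,\mathrm{OPT}$, as required.

## 6. Conclusion

Under the triangle inequality, the passage from a Held–Karp-relative ratio $\alpha$ for the ATSP to the ratio $\alpha+1$ for the PCATSP needs no theory of connectivity in Eulerian digraphs. Lemma 1 and inequality (5.1) suffice. One trade-off is that the linear programs for a given root are solved in sequence, whereas those of [16] can all be solved in parallel. Like the theorems of [16], our proof does not cover ATSP algorithms whose ratio is known only relative to the optimal tour.
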